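# Control energy of complex networks: the longest alternating control chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Network structure decides whether a set of input nodes can control a network with generic link weights. To estimate the required energy from structure, the longest control chain is used as a heuristic. We introduce a refinement, the longest alternating control chain $\Lambda$, and prove that it determines the logarithm of the control energy, in the worst case over randomly perturbed weights, up to polylogarithmic factors. The result covers every directed network and every structurally controllable set of dedicated inputs, for linear dynamics with unit control time and an adjacency matrix of norm at most 2. If the weights of an $N$-node network are independent with densities at most $1/\sigma$, the energy is at most $\exp(\Lambda\,\mathrm{polylog}(N/\sigma))$ with high probability. Conversely, if $\sigma$ is small in terms of the maximum degree, some such distribution requires energy at least $\sigma^{-\Lambda/2}/(220N)$. We also give bounded-degree networks whose longest control chain has length 2, while $\Lambda\ge N/3$.

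## 1 Introduction

Structural controllability turns a question about a dynamical system into a question about a graph. A network with generic weights is controllable exactly when all nodes are accessible from the inputs and a matching covers all non-input nodes [1,2]. The criterion is silent about energy, which can be exponentially large in the number of nodes [6,7].

Chen et al. observed that the energy grows with the longest control chain (LCC), the largest distance from the inputs to a node [3]; see also Ref. [4]. Alizadeh, Pósfai and Ghasemi built an input placement method on this observation by combining matchings with dominating sets [5]. Their work leaves a basic question open: is there a chain length, defined by the network and the inputs alone, that provably governs the energy?

In this paper we show that there is. We unfold the bipartite representation of the network in time, and measure chains by alternating paths with respect to a matching that repeats at every time step. The resulting length $\Lambda$ is finite exactly when the network is structurally controllable. Up to polylogarithmic factors, it equals the logarithm of the typical energy under the least favorable distribution of independent weights with polynomially bounded densities. No assumption on degrees, self-loops or the number of inputs is needed.

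Section 2 gives the setup and reviews earlier work. Section 3 defines $\Lambda$, states the theorem and proves the lower bound. Section 4 proves the upper bound from four lemmas, whose proofs are in the Supplementary Information. Section 5 compares $\Lambda$ with simpler network properties, and Sec. 6 concludes.

## 2 Problem setup and background

Let $G$ be a directed network on a set $V$ of $N\ge2$ nodes, with self-loops allowed. Let $S$ be a nonempty proper subset of input nodes, and put $X_0=V\setminus S$. The dynamics are

$$\dot x=Ax+Bu,$$

where $A_{ba}$ is the weight of the link $a\to b$ and the columns of $B$ are the unit vectors $e_s$, $s\in S$. The energy needed to reach the hardest unit target from the origin in unit time is

$$\mathcal E=\frac1{\lambda_{\min}(W)},\qquad W=\int_0^1e^{At}BB^Te^{A^Tt}\,dt .$$

The pair $(G,S)$ is *structurally controllable* if $\mathcal E<\infty$ for some weights. By Lin's theorem [1,2], this holds if and only if every node is reachable from $S$ and each node of $X_0$ can be assigned its own in-neighbor. The length of the LCC is $l_{\rm LCC}=\max_v\min_{s\in S}d(s,v)$.

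Special weights can destroy controllability, so a structural upper bound on $\mathcal E$ needs a quantitative form of genericity. In the spirit of smoothed analysis [11], we call the weights *$\sigma$-smooth* if they are independent with densities at most $1/\sigma$. Arbitrary nominal weights with independent uniform errors in $[-\sigma,\sigma]$ are an example. Absent links remain absent.

Earlier work relates the energy to the number of inputs and the spectrum [6,7], or to distances in particular graphs [3,4]; Ref. [10] is a recent survey. The closest general upper bound that we know is due to Tsiamis and Pappas [8]. It involves the controllability index and the distance to uncontrollability, and the latter depends on the numerical weights. Han, Cheng and Zhang study input selection with a prescribed structural controllability index, which is a rank condition [9]. We know of no earlier graph quantity that bounds the energy from both sides for arbitrary networks.

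## 3 Longest alternating control chain

For $X\subseteq X_0$, let $E_X$ and $A_X$ consist of the rows of $I$ and $A$ indexed by $X$. A sequence of row vectors $y_t\in\mathbb C^{X_0}$ has *defects*

$$d_t=y_{t+1}E_{X_0}-y_tA_{X_0}\in\mathbb C^V. \tag{1}$$

Small defects describe a direction that the inputs barely influence. We encode the equations $d_t=0$ in a graph, a bipartite version of the classical dynamic graph [12].

- **Bipartite representation.** The multigraph $\mathcal B$ has *rows* $X_0$ and *columns* $V$. A *link edge* joins row $b$ to column $a$ whenever $a\to b$. In addition, a *delay edge* joins each row $b$ to column $b$.
- **Unfolding in time.** Take copies $(b,t)$ and $(a,t)$ of the rows and columns for $t=0,1,\dots$. A link edge joins row $(b,t)$ to column $(a,t)$. A delay edge joins row $(b,t+1)$ to column $(b,t)$. The copies of a matching $M$ of $\mathcal B$, which need not be maximal, form a matching of the unfolded graph.
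- **Chains.** Call the unmatched rows at time 0 *free*. These are the rows $(b,0)$ for which no link edge of $M$ covers $b$. An *alternating control chain* is an alternating path from a free row to an unmatched column. Its length is its number of non-matching edges.

Let $\Lambda(M)$ be the least $\ell$ such that all free rows have chains of length at most $\ell$ with distinct endpoints. The chains may otherwise intersect, and $\Lambda(M)=\infty$ if there is no such $\ell$. We define

$$\Lambda=\Lambda(G,S)=\max_M\Lambda(M).$$

A chain of length $\ell$ ends at a time $t\le\ell-1$. This time equals the number of its matching delay edges minus the number of its non-matching delay edges.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $G$ and $S$.*

*(a) $\Lambda<\infty$ if and only if $(G,S)$ is structurally controllable. In that case $l_{\rm LCC}\le\Lambda\le2N^2$.*

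*(b) If $\Lambda<\infty$, $0<\sigma\le1/2$ and the weights are $\sigma$-smooth, then*

$$\Pr\big[\,\|A\|\le2\ \text{ and }\ \ln\mathcal E>C\Lambda\ln^{24}(N/\sigma)\,\big]\le\sigma/N .$$

*(c) Let $\Delta\ge1$ bound the in- and out-degrees, and let $0<\sigma\le(4\Delta)^{-4}$. There are nominal link weights in $\{0,1\}$ such that all weights within $\sigma$ of them give $\|A\|\le2$ and*

$$\mathcal E\ge\sigma^{-\Lambda/2}/(220N).$$

For example, take $\sigma=(4N)^{-8}$. Let $\mathcal E^*$ be the supremum of the median energy over $\sigma$-smooth distributions supported on $\|A\|\le2$. Then

$$\Lambda\ln N\le\ln\mathcal E^*\le C'\Lambda\ln^{24}N .$$

We have not optimized the exponent 24.

*Proof of (c).* Choose $M$ with $\Lambda(M)=\Lambda$. Give its links nominal weight 1 and all other links nominal weight 0. Then $\|A\|\le1+\Delta\sigma\le2$. Fix an integer $1\le\ell\le\Lambda$. By Hall's theorem, some set $U$ of free rows reaches fewer than $|U|$ unmatched columns by chains of length less than $\ell$.

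Write $y_t=\sigma^{t/2}\hat y_t$. Prescribe $\hat y$ on $U$, set it to zero on all other unmatched rows, and require zero defect at every matched column. Each such equation expresses the value at the partner row through the other neighbors of the column. The moduli of its coefficients sum to at most

$$\gamma=2\Delta\sqrt\sigma\le\sigma^{1/4}/2 .$$

The Neumann series therefore gives a bounded solution, linear in the prescribed values.

Choose these values, with maximum modulus 1, so that the defect also vanishes at the fewer than $|U|$ columns found above. A row at alternating distance $i$ from $U$ has $|\hat y|\le2\gamma^i$. Every remaining unmatched column has all its neighbors at distance at least $\ell-1$. Hence $\|d_t\|\le2\sqrt N\gamma^\ell$ for all $t$.

Extend $y_t$ by zero on $S$. By Eq. (1), $y_0A^tB=-\sum_{i<t}d_iA^{t-1-i}B$, so

$$\|y_0A^tB\|\le2^{t+1}\sqrt N\gamma^\ell,\qquad\|y_0\|\ge1. \tag{2}$$

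Thus $\|y_0e^{At}B\|\le2e^2\sqrt N\gamma^\ell$ on $[0,1]$, which proves (c). ∎

*Proof of (a).* If $M$ consists of all delay edges, chains are reversed walks from inputs in $G$. Hence $l_{\rm LCC}\le\Lambda$. If $M$ has only link edges, chains stay at time 0 and are ordinary augmenting paths. So $\Lambda<\infty$ implies both of Lin's conditions.

Conversely, suppose $(G,S)$ is structurally controllable, and let $A^0$ be the nominal matrix above. There is a matrix $A^1$ with link weights in $[-1,1]$ such that, for $A=A^0+\sigma A^1$, some maximal minor of $[B,AB,\dots,A^{N-1}B]$ is a nonzero polynomial in $\sigma$. Its degree is at most $N^2$, so the least singular value is at least $c\sigma^{N^2}$ as $\sigma\to0$. By Eq. (2), that singular value is $O(\sigma^{\ell/2})$ for every integer $\ell\le\Lambda$. Hence $\Lambda\le2N^2$. ∎

## 4 Upper bound on the energy

We prove (b) by constructing bounded holomorphic right inverses of

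$$P_X(z)=zE_X-A_X$$

on annuli in the frequency plane. On each annulus we repeatedly remove rows whose equations can be solved cheaply. Each removal halves a bound on the number of remaining obstructions. Finally, we combine the annuli in the time domain.

### 4.1 Passing to complex weights

Put

$$\lambda=\lceil\log_2(N/\sigma)\rceil,\quad\delta=e^{-\lambda^2},\quad\rho=e^{\lambda^4},\quad\omega=e^{\lambda^9},\quad\Phi=\omega^\Lambda .$$

By decreasing $\sigma$ by a constant factor, we may assume that $\lambda$ exceeds any required absolute constant. Both $N$ and $\Lambda$ are $e^{O(\lambda)}$. A probability is *negligible* if it is at most $e^{-\lambda^2/2+O(\lambda)}$. We will discard $e^{O(\lambda)}$ negligible events, whose total probability is less than $\sigma/N$.

Call a complex random variable *$\varepsilon$-spread* if it lies in any given disc of radius $t$ with probability at most $t/\varepsilon$.

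**Lemma 2.** *Let $F$ be a vector-valued polynomial of degree $e^{O(\lambda)}$ in $e^{O(\lambda)}$ independent $\varepsilon$-spread variables $x$. Except with negligible probability, all complex $h$ with $\|h\|_\infty\le\delta^2\varepsilon$ satisfy*

$$\|F(x+h)-F(x)\|\le\frac{\|h\|_\infty}{\delta^2\varepsilon}\,\|F(x)\| .$$

We often take $F$ to be the vector of maximal minors of a surjective matrix. A relative change $t$ in this vector rotates the kernel by an angle $O(t)$.

Introduce independent auxiliary weights $D_b$, $b\in X_0$, uniform on $[1,2]$. Let $x^{(0)}$ collect these and the link weights. Set $\varepsilon_j=\delta^{3j}\sigma/2$. For $1\le j\le\lambda$, obtain $x^{(j)}$ from $x^{(j-1)}$ by adding to each coordinate an independent uniform point of the complex disc of radius $\varepsilon_j$.

We work on the event that the original matrix has norm at most 2. Until the end of Sec. 4.4, $A$ and $D$ refer to the final weights $x^{(\lambda)}$, so $\|A\|\le3$. Given $x^{(0)},\dots,x^{(j)}$ with $j<\lambda$, the final weights are independent and $\varepsilon_\lambda$-spread, with planar densities at most $\rho$. We may therefore treat anything determined by these earlier stages as fixed.

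### 4.2 Two consequences of short chains

**Lemma 3.** *Fix $X\subseteq X_0$, a number $z_0$ with $0<|z_0|\le\omega$, and numbers $z_b$, $b\in X$, with $|z_0|\le|z_b|\le5|z_0|$. Except with negligible probability, $\operatorname{diag}(z_b)E_X-A_X$ has a right inverse of norm at most $\Phi^{14}$.*

Say that $X$ has *deficiency at most $d$ at radius $R$* if there is a subspace of $\mathbb C^X$ of codimension at most $d$ with the following property. For each $g$ in it, $P_X(z)q(z)=g$ has a holomorphic solution on $|z|\le2R$ with $\|q(z)\|\le\Phi^{36}\|g\|$.

**Lemma 4.** *Fix $Y\subseteq X\subseteq X_0$ and $z_0$ with $|z_0|=\omega^{-s}$, $s\ge-1$. Let $1\le k\le\Lambda$ be an integer with $k=\Lambda$ or $ks\ge17\Lambda$. Let $r$ be the number of singular values at least $\Phi^{-20}$ of the coordinate restriction $\ker P_X(z_0)\to\mathbb C^Y$. Except with negligible probability, $Y$ has deficiency at most $2kr$ at radius $|z_0|$.*

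### 4.3 A right inverse on an annulus

Fix a power of two $R\in[\Phi^{-15}/2,16]$, and put

$$\mu=\max(1/R,\omega),\qquad\xi=\mu^{1/\lambda^4},\qquad\mathbb A=\{R/\xi\le|z|\le R\xi\}.$$

We use the radii and parameters

$$\theta=\mu^{-1/(4\lambda)},\qquad R_j=R\xi^2\theta^{\,j-\lambda}\ \ (0\le j\le\lambda),\qquad\eta=\Phi^{-\lambda^3},\qquad T=\lceil2\log_2(1/\eta)\rceil .$$

Note that $R_j\le R\mu^{1/3}\le\omega/20$. Attach a weak auxiliary input to each row by setting

$$\hat P_X=[\,P_X,\ \eta\operatorname{diag}(D_b)_{b\in X}\,].$$

A *null trajectory* is a polynomial vector $p$ with $\hat P_Xp=0$, of degree at most $T$ on $V$ and at most $T+1$ on the auxiliary columns. Write $\|\cdot\|_r$ for the normalized $L^2$ norm on $|z|=r$.

Starting from $X_0$, we define nested sets $X_j$. Given $X_j$ with $j<\lambda$, consider the null trajectories of $\hat P_{X_j}$ at the weights $x^{(j)}$. For each column $a$, let $v_a$ be the Hilbert–Schmidt norm of the map $p\mapsto p_a$ from $\|\cdot\|_{R_j}$ to $\|\cdot\|_{R_\lambda}$. Set

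$$X_{j+1}=\{b\in X_j:\ v_b<\Phi^{-61\lambda}\}.$$

The null trajectories $(\eta e_a,-\operatorname{diag}(D_b)^{-1}P_{X_j}e_a)$, $a\in V$, show that $\eta^2\le v_a\le\sqrt{T+2}$ for every column.

The norm of a functional $f$ on the kernel of a surjective matrix is $\|F\wedge f\|/\|F\|$, where $F$ is the exterior product of the rows. Thus $v_a$ is a ratio of norms of polynomials in the weights. Since $X_j$ is determined before stage $j$, Lemma 2 applies at $x^{(j)}$. Except with negligible probability, recomputing $v_a$ at the final weights changes it by a factor of at most 2.

**Lemma 5.** *Except with negligible probability, for every $b\in X_j\setminus X_{j+1}$ the equation $\hat P_{X_j}q=e_b$ has a holomorphic solution on $\mathbb A$ of norm at most $\Phi^{61\lambda+O(1)}$.*

**Proposition 6.** *Except with negligible probability, $P_{X_0}$ has a holomorphic right inverse on $\mathbb A$ of norm at most $\Phi^{\lambda^3}$.*

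*Proof.* Put $k=\min(\Lambda,\lceil34\Lambda/\log_\omega\mu\rceil)$ and $K=4k$. This $k$ satisfies the hypothesis of Lemma 4 on every circle $|z_0|=R_j$. Also $k\log_\omega\mu\le50\Lambda$, so $\theta^K\ge\Phi^{-1}$.

We claim that $X_j$ has deficiency at most $d=N2^{-j}$ at radius $R_j$. This is trivial for $j=0$. Assume it for $j$, and let $z_1,\dots,z_K$ be the roots of $z^K=R_{j+1}^K$. Apply Lemma 4 at these points, with $X=X_j$ and $Y=X_{j+1}$. If $r\le d/K$ at one of them, the claim follows for $j+1$.

Otherwise, the corresponding singular subspaces of the kernels have total dimension greater than $d$. Choose vectors $p_i$ in them, with $\max_i\|p_i\|=1$, such that $g=\sum_iE_Xp_i$ lies in the solvable subspace. Let $P_Xq=g$, and put

$$p(z)=\frac{z^K-R_{j+1}^K}{R_j^{K-1}}\Big(\sum_i\frac{p_i}{z-z_i}-q(z)\Big).$$

Since $P_X(z)p_i=(z-z_i)E_Xp_i$, we have $P_Xp=0$. The function $p$ is holomorphic and bounded by $\Phi^{38}$ on $|z|\le2R_j$. Moreover, $p(z_i)=K(z_i/R_j)^{K-1}p_i$, so some coordinate $b\in X_{j+1}$ has modulus at least $\Phi^{-22}$ at one of these points.

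Divide $p$ by $\Phi^{38}$. By Hadamard's three-circles theorem, coordinate $b$ reaches modulus $\Phi^{-60\lambda}$ on $|z|=R_\lambda$. Now truncate the Taylor series at degree $T$. The residual on $|z|=R_j$ is at most $\omega\eta^2$, and auxiliary coordinates of norm at most 1 cancel it. The resulting null trajectory gives $v_b\ge\Phi^{-60\lambda}/\rho$, contrary to $b\in X_{j+1}$. This proves the claim.

As $N2^{-\lambda}<1$, the matrix $P_{X_\lambda}$ has a right inverse on $\mathbb A$ of norm at most $\Phi^{37}$. Given a right inverse of $\hat P_{X_{j+1}}$, solve the rows $X_{j+1}$ first and then correct the rows $X_j\setminus X_{j+1}$ by Lemma 5. This multiplies the bound on the norm by at most $\Phi^{62\lambda}$.

We obtain a right inverse of $\hat P_{X_0}$ of norm at most $\Phi^{63\lambda^2}$. Dropping its auxiliary part causes an error of at most $3\eta\Phi^{63\lambda^2}<1/2$, which a Neumann series removes. ∎

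### 4.4 From annuli to energy

*Proof of Theorem 1(b).* Apply Proposition 6 to all admissible $R$. Lemma 3 at $z=\Phi^{-15}$ also gives a right inverse of $A_{X_0}$ of norm at most $2\Phi^{14}$. Define

$$J=\lambda^{13}\ln\Phi,\qquad\alpha_t=10e^{-J/(t+1)},\qquad\beta_0=1,\quad\beta_{t+1}=\alpha_t\beta_t ,$$

and let $\|y\|_\beta=\sup_t\|y_t\|/\beta_t$. We claim that every sequence with $\|y\|_\beta<\infty$ satisfies

$$\|y_t\|/\beta_t\le\tfrac12\|y\|_\beta+3\Phi^{\lambda^3}\|d\|_\beta\qquad(t\ge0). \tag{3}$$

If $\alpha_t<\Phi^{-15}$, this follows from $\|y_t\|\le2\Phi^{14}(\|y_{t+1}\|+\|d_t\|)$.

Otherwise $t+1\ge\lambda^{13}/16$. Choose $R$ within a factor 2 of $\alpha_t$, and let $\sum_iQ_iz^i$ be the right inverse on its annulus. Then $\|Q_i\|\le\Phi^{\lambda^3}R^{-i}\xi^{-|i|}$. Put $H=\lceil(t+1)/\lambda^5\rceil$. Since $J/(t+1)\le2\ln\mu$, we have $|\ln(\alpha_{t+i}/R)|\le\frac12\ln\xi$ for $|i|\le H$. Therefore

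$$\|Q_i\|\,\beta_{t+i}/\beta_t\le\Phi^{\lambda^3}\xi^{-|i|/2}\qquad(|i|\le H).$$

Set $y$ to zero outside $[t-H+1,t+H]$, and call the resulting defects $\bar d$. Comparing Laurent coefficients gives $y_t=\sum_{|i|\le H}\bar d_{t+i}Q_i$. The interior terms give the last term of Eq. (3). The two end terms contribute at most $13\Phi^{\lambda^3}\xi^{-H/2}\|y\|_\beta$, and $\xi^{H/2}\ge\Phi^{\lambda^4/4}$. This proves Eq. (3), and hence $\|y_0\|\le6\Phi^{\lambda^3}\|d\|_\beta$.

We have $\beta_t\ge5^te^{-O(\lambda J)}$. For a unit row vector $x$, let $y_t$ be the restriction of $xA^t$ to $X_0$. Then $\|d_t\|\le\|xA^{t+1}B\|+3\|xA^tB\|$, so

$$\sup_t5^{-t}\|xA^tB\|\ge e^{-O(\lambda J)} .$$

Since $\|A\|\le3$, only times $t\le T_1=\lceil C_1\lambda J\rceil$ matter. Thus $[B,AB,\dots,A^{T_1}B]$ has least singular value at least $e^{-O(\lambda J)}$.

The Frobenius norm of its pseudoinverse is the ratio of the norms of its vectors of minors of orders $N-1$ and $N$. By Lemma 2 at $x^{(0)}$, the same singular value bound therefore holds for the original real weights.

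For these weights and any unit $x$, some Taylor coefficient of $xe^{At}B$ of order at most $T_1$ is at least $e^{-O(\lambda J)}/T_1!$. The coefficients of a polynomial of degree $n$ are at most $e^{O(n)}$ times its $L^2[0,1]$ norm, by expansion in Legendre polynomials. The Taylor remainder after degree $n$ is at most $e^{O(n)}/n!$. Taking $n$ to be a large constant multiple of $T_1$ gives

$$\ln\mathcal E=O(T_1\ln T_1)=O(\lambda^2J)=O(\Lambda\lambda^{24}).\qquad∎$$

## 5 Results

### 5.1 Obstacles to efficient control

Particular matchings recover three simple obstacles.

- **Distance.** As shown above, $\Lambda\ge l_{\rm LCC}$.
- **Bottlenecks.** For nonempty $X\subseteq X_0$, let $\partial X$ be its set of in-neighbors outside $X$. If $M$ consists of the delay edges of $X$, chains from $X$ end at copies of $\partial X$. Hence $\Lambda\ge|X|/|\partial X|$.
- **Augmenting paths.** Matchings of link edges show that $\Lambda$ bounds the length of every shortest augmenting path.

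There is also a sufficient condition that can be checked by a maximum flow computation. Suppose that every $X\subseteq X_0$ has at least $(1+\epsilon)|X|$ in-neighbors, counting those inside $X$, where $0<\epsilon\le1$. Then $\Lambda=O(\epsilon^{-1}\ln(N/\epsilon))$.

To see this, let $U$ violate Hall's condition for chains of length at most $\ell$. Let $U_i$ be the set of rows within alternating distance $i$ of $U$. For $i<\ell$, at least $(1+\epsilon)|U_i|$ columns are adjacent to $U_i$. Fewer than $|U|$ of them are unmatched, and the others have partners in $U_{i+1}\setminus U$. Thus $(1+\epsilon)^\ell\le|U_\ell|\le N(\ell+1)$.

### 5.2 The obstacles can multiply

For $n,k\ge2$, take $n$ directed paths $v_{i,1}\to\dots\to v_{i,k}$, $0\le i<n$. Add input nodes $s_0,\dots,s_{n-1}$ and the links

$$s_i\to v_{i-1,1},\quad s_i\to v_{i,1}\quad(1\le i<n),\qquad s_0\to v_{n-1,1},\quad s_0\to v_{0,2}.$$

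This network is structurally controllable, has $N=n(k+1)$ nodes, and has in- and out-degrees at most 2. Its LCC has length $k$.

Every bottleneck ratio is at most $k$, because each path meeting $X$ supplies its own node of $\partial X$. Augmenting paths of link edges have length at most $n+1$, because no component of the link edges has more than $n+1$ rows.

Now let $M$ contain the delay edge of $v_{0,1}$, the links $s_0\to v_{0,2}$ and $s_i\to v_{i,1}$ for $i\ge1$, and all path links except $v_{0,1}\to v_{0,2}$. The only free row is $(v_{0,1},0)$, and the unmatched columns are the copies of the path ends.

To reach a path end, a chain must use at least $k-1$ non-matching delay edges, each of which lowers the time by one. It can raise the time only by going around through all $n$ inputs, which takes length $n+1$. Therefore

$$\Lambda\ge(k-1)(n+1)\ge N/3 .$$

For $n=k$, all three obstacles of Sec. 5.1 are $O(\sqrt N)$. Nevertheless, Theorem 1(c) gives energy $e^{\Omega(N)}$ on a box of weights of fixed width. For $k=2$, the inputs are exactly the sources and form the unique minimum input set with $l_{\rm LCC}\le2$. Even an exact solution of the placement problem of Ref. [5] can thus require exponential energy.

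## 6 Conclusion

A single chain length determines the logarithm of the control energy up to polylogarithmic factors, in the worst case over smooth independent weights. It joins the two ingredients of LCC-constrained input placement, matching and distance, by measuring distance relative to a matching.

The result has limitations. A particular weight distribution may require much less energy than the least favorable one, and dependent weights, such as symmetric ones, are not covered. For a given matching, $\Lambda(M)$ is computable in polynomial time by breadth-first search and bipartite matching, so a large $\Lambda$ always has a short certificate. We do not know whether the maximum over $M$ can be approximated efficiently.

# Supplementary Information

## S1 Polynomial estimates

*Proof of Lemma 2.* Let $F$ have degree $d$ and $n$ variables. A scalar polynomial $f$ of one variable satisfies $|f'/f|\le d/\operatorname{dist}(x,\text{roots})$. Hence $\Pr[|f'|>t|f|]\le d^2/(t\varepsilon)$.

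If a vector-valued polynomial has $\|f'(x)\|>t\|f(x)\|$, then a complex Gaussian linear functional of it satisfies the same inequality with $t/4$, with probability at least $3/4$. The probability in the vector case is therefore at most $6d^2/(t\varepsilon)$.

Apply this with $t=1/(\delta\varepsilon)$, in each variable, to the tensor $F_j$ of $j$th partial derivatives, for each $j<d$. Except with probability $6nd^3\delta$, we get $\|F_{j+1}(x)\|\le\sqrt n\,t\|F_j(x)\|$ for all $j$. Taylor's formula then gives

$$\|F(x+h)-F(x)\|\le(e^{nt\|h\|_\infty}-1)\|F(x)\|,$$

which implies the claim. ∎

**Lemma 7.** *Let $Q=U/f$, where the matrix polynomial $U$ and the scalar polynomial $f$ have degree at most $N$. Suppose $f$ has no zero within distance $t$ of $z$. If $\|Q\|\le L$ on that disc outside a set of area $ct^2/N^4$, for a small absolute constant $c$, then $\|Q(z)\|\le3L$.*

*Proof.* On the concentric disc of radius $t/(4N)$, we have $|f|\le\frac43|f(z)|$. By Bernstein's inequality, $\|U\|$ is at least half its maximum on this smaller disc on a subset of area greater than $ct^2/N^4$. That subset contains a point where $\|Q\|\le L$. ∎

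We also use two facts about complex Gaussian matrices of size at most $2N$. A standard one has norm at most $1/\delta$, except with negligible probability. A square one with independent rows of covariance at least $I$ has an inverse of norm greater than $t$ with probability $O(N^2/t^2)$. The second fact follows by bounding the distance of each row from the span of the others.

## S2 Matchings and inverse matrices

The next lemma bounds an inverse matrix by an assignment problem. Its scaling step follows ideas of Oettli and Prager, Bauer, and Rump [13–15].

**Lemma 8.** *Let each entry $Z_{ba}$ of an $N\times N$ matrix be a sum of nonzero terms $m_e$, indexed by at most two edges $e$ between row $b$ and column $a$. Let $h_e\ge|m_e|$. Suppose $Z$ remains invertible whenever each $m_e$ changes by at most $\rho^{-7}h_e$. Then there are edge weights $w_e$ with $|w_e+\log_\omega h_e|\le2$ that have the following properties, where $w_0$ is the least weight of a perfect matching.*

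*(i) $|(Z^{-1})_{ab}|\le\rho^{O(1)}\max_M\omega^{w_0-w(M)}$, where $M$ ranges over the matchings missing exactly row $b$ and column $a$.*

*(ii) For a set $F$ of $j\ge1$ edges, let $Z_F$ be the sum of the terms of $\det Z$ that contain $F$. Then $|Z_F/\det Z|\le\rho^{O(j)}\max_M\omega^{-c(M)}$, where $M\supseteq F$ is perfect and*

$$c(M)=w(M)-w_0+\sum_{e\in M}\big(\log_\omega(h_e/|m_e|)-2\big)_+ .$$

*Proof.* Let $H_{ba}$ be the sum of the corresponding $h_e$. Absolute values of matrices and vectors are taken entrywise. Let $\kappa$ be the Perron eigenvalue of $|Z^{-1}|H$, with eigenvector $x\ge0$.

Choose $y_b$ independently and uniformly in the discs of radii $(Hx)_b$. If $x_a>0$, then $|(Z^{-1}y)_a|<\kappa x_a/(2N^2)$ has probability at most $1/(4N^2)$. So some $p=Z^{-1}y\ne0$ satisfies

$$|Zp|\le Hx\le(2N^2/\kappa)H|p| .$$

Changing each $m_e$ by at most $2N^2h_e/\kappa$, with suitable phases, makes $p$ a null vector. Hence $\kappa\le2N^2\rho^7$.

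Put $v=\sum_{i\ge0}(\rho^{-8}|Z^{-1}|H)^i\mathbf 1$ and $u=Hv$. Multiply each $m_e$ and $h_e$ by $v_a/u_b$, and denote the results by primes. Then $h'_e\le1$, and all entries of $Z'^{-1}$ have modulus at most $\rho^8$. Define

$$n_e=\big(\lfloor\log_\omega(1/h'_e)\rfloor-1\big)_+,\qquad n^*_e=\big(\lfloor\log_\omega(1/|m'_e|)\rfloor-1\big)_+,$$

and set $w_e=n_e+\log_\omega(v_a/u_b)$. Note that $n^*_e-n_e\ge(\log_\omega(h_e/|m_e|)-2)_+$.

Let $Z'(t)$ have the terms $m'_e(\omega t)^{n^*_e}$. For $|t|\le1$, its entries differ from those of $Z'=Z'(1/\omega)$ by at most $4/\omega$. Thus $\|Z'(t)^{-1}\|\le\rho^9$. Invertibility at $t=0$ gives a perfect matching on which $n^*_e=n_e=0$. It follows that $w_0=\sum_a\log_\omega v_a-\sum_b\log_\omega u_b$.

By Jacobi's identity for minors of an inverse, $Z'_F(t)/\det Z'(t)$ is bounded by $\rho^{O(j)}$ on the unit disc. It vanishes at 0 to order at least $\min_{M\supseteq F}n^*(M)$. The Schwarz lemma at $t=1/\omega$ proves (ii). The same argument for the entries of $Z'(t)^{-1}$, followed by undoing the scaling, proves (i). ∎

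Restrict $\mathcal B$ to the rows $X$, and add $m=N-|X|$ *dummy rows* adjacent to all columns. The next lemma is where the definition of $\Lambda$ enters the upper bound.

**Lemma 9.** *Let $Y$, $s$ and $k$ be as in Lemma 4. Suppose the edge weights are within 3 of the following values: $s$ on delay edges, $-20\Lambda$ on dummy edges at columns in $Y$, and 0 on all other edges.*

*(i) If $Y=\emptyset$, every matching missing exactly one row $b\in X$ and one column has weight at least $w_0-13\Lambda$.*

*(ii) If a perfect matching $M$ uses $n_1$ delay edges of $Y$ and $n_2$ dummy edges at $Y$, then $w(M)-w_0\ge n_1-kn_2$.*

*Proof.* Give an alternating walk its signed weight, counting matching edges negatively.

(i) Take a lightest matching that misses the given row $b$ and column $a$. Remove its dummy edges and take a chain from $(b,0)$ of length at most $\Lambda$, ending at some $(a',t)$. Its projection to $\mathcal B$ has signed weight at most $6\Lambda-st\le7\Lambda$. By minimality, its cycles have nonnegative weight. Delete them and augment along the remaining path. If $a'\ne a$, move the dummy row from $a'$ to $a$, at a cost of at most 6. The result is a perfect matching.

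(ii) Suppose the inequality fails, and let $M$ minimize $w-n_1+kn_2$. Then $n_1>kn_2$. Remove the dummy edges. The $n_1$ rows of $Y$ matched by delay edges are free at time 0, and they have chains of length at most $\Lambda$ with distinct ends. Only $kn_2$ possible ends $(a,t)$ have both $a\in Y$ and $t<k$. So some chain from a row $b\in Y$ ends at $(a,t)$ with $a\notin Y$ or $t\ge k$.

Close its projection by passing from column $a$ to its dummy row, then to column $b$, and then to row $b$. This closed alternating walk has at most $4\Lambda$ edges. Its signed weight for the modified objective is at most

$$16\Lambda-s(t+1)+(k-20\Lambda)\mathbf 1_{a\notin Y}.$$

If $a\notin Y$, this is negative because $s\ge-1$ and $t+1,k\le\Lambda$. If $t\ge k$, then $k<\Lambda$, so $ks\ge17\Lambda$ and it is again negative. The walk therefore contains an improving alternating cycle, a contradiction. ∎

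**Padding.** Let $P$ be the matrix of Lemma 3, with $Y=\emptyset$ and $r=0$, or the matrix $P_X(z_0)$ of Lemma 4. By Lin's matching condition, it is almost surely surjective. Let $\Omega$ be diagonal, with entries $\Phi^{20}$ on $Y$ and 1 elsewhere. Obtain $\Gamma$ from an independent standard complex Gaussian $m\times N$ matrix by multiplying its first $r$ rows by $\Omega$. Put

$$Z=\begin{bmatrix}P\\ \Gamma\end{bmatrix}.$$

Take $h_e=3$ on link edges, $h_e=|m_e|$ on delay edges, and $h_e=\rho\,\Omega_{aa}$ on dummy edges at column $a$. We check that Lemma 8 applies, except with negligible probability.

Give $\ker P$ the norm $\|\Omega p\|$. It has a subspace of dimension $m-r$ on which this norm is at most $2\|p\|$. The last $m-r$ rows of $\Gamma$, restricted to $\ker P$, therefore have a right inverse of norm at most $2/\delta$. On their $r$-dimensional kernel, the first $r$ rows form a standard Gaussian matrix. Hence $\|\Gamma p\|\ge\|\Omega p\|/\rho$ on $\ker P$.

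A permitted change of a delay edge can be transferred to the other edges of its column by rescaling that column. By Lemma 2 for the maximal minors of $P\Omega^{-1}$, the permitted changes then rotate the kernel by $O(\rho^{-6})$ in the weighted norm. They change $\Gamma\Omega^{-1}$, whose norm is at most $\rho$, by $O(N\rho^{-6})$. So $Z$ stays invertible. The weights provided by Lemma 8 satisfy the hypothesis of Lemma 9, with $s=\log_\omega(1/|z_0|)$.

*Proof of Lemma 3.* The columns of $Z^{-1}$ indexed by $X$ form a right inverse of $P$. By Lemmas 8(i) and 9(i), their entries are at most $\rho^{O(1)}\Phi^{13}$. ∎

*Proof of Lemma 4.* Let $P(z)$ and $Z(z)$ have $z$ on the delay edges of $Y$ and $z_0$ on all other delay edges. We first count the zeros of $\det Z(z)$.

In a perfect matching, at least $n_2-r$ of the dummy edges at $Y$ lie in unscaled rows of $\Gamma$. Each of these has $h_e/|m_e|\ge\Phi^{20}$. By Lemma 9(ii), $c(M)\ge n_1-kr$. Write

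$$f(t)=\frac{\det Z(z_0(1+t))}{\det Z(z_0)}=\sum_jf_jt^j .$$

The coefficient $f_j$ is the sum of $Z_F/\det Z$ over the sets $F$ of $j$ delay edges of $Y$. Lemma 8(ii) gives $|f_j|\le\omega^{-j/3}$ for $j>2kr$.

Suppose $f$ had $\nu=2kr+1$ zeros in $|t|\le5$. Since $f(0)=1$, its divided difference at 0 and these zeros would have modulus at least $5^{-\nu}$. But that divided difference is at most $\sum_{j\ge\nu}|f_j|2^j5^{j-\nu}<5^{-\nu}$. So $\det Z(z)$ has at most $2kr$ zeros in $|z|\le4|z_0|$.

Next, let $Q(z)$ consist of the columns of $Z(z)^{-1}$ indexed by $X$. If $K$ is an orthonormal basis matrix of $\ker P(z)$, then

$$Q=P^+-K(\Gamma K)^{-1}\Gamma P^+ .$$

For each fixed $z$ with $2\le|z/z_0|\le5$, Lemma 3 and the Gaussian bounds give $\|Q(z)\|\le\Phi^{35}$, except with probability $\delta e^{O(\lambda)}$. By Markov's inequality, the exceptional $z$ have area at most $\sqrt\delta\,|z_0|^2$, except with negligible probability.

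Choose a circle about 0 with radius between $3|z_0|$ and $4|z_0|$, at distance at least $|z_0|/(4N)$ from all zeros of $\det Z$. Lemma 7 bounds $Q$ on it by $3\Phi^{35}$. For $g\in\mathbb C^Y$, extended by zero, put

$$q(z)=\frac1{2\pi i}\oint\frac{Q(\zeta)g}{\zeta-z}\,d\zeta .$$

Then $\|q(z)\|\le\Phi^{36}\|g\|$ for $|z|\le2|z_0|$, and

$$P_Y(z)q(z)=g-\frac1{2\pi i}\oint E_YQ(\zeta)g\,d\zeta .$$

By the Weierstrass canonical form of a regular pencil, the rank of $\oint Z(\zeta)^{-1}d\zeta$ is at most the number of enclosed zeros. The last term therefore vanishes on a subspace of codimension at most $2kr$. ∎

## S3 Rows reached by null trajectories

*Proof of Lemma 5.* Condition on the stages up to $j$, so that $X=X_j$ and all $v_a$ are fixed. Call a quantity *moderate* if its norm is at most $\Phi^{O(1)}$.

Put $h_{ba}=1$ if row $b$ and column $a$ are adjacent in $\mathcal B$. Put $h_{ba}=\eta$ if $a$ is the auxiliary column of $b$, and $h_{ba}=0$ otherwise. Let $u_b=\max_ah_{ba}v_a$, attained at $a=a(b)$, and let $\kappa_{ba}=h_{ba}v_a/u_b\le1$. Define

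$$\tilde P=\operatorname{diag}(u)^{-1}\hat P_X\operatorname{diag}(v),\qquad\tilde E=d\tilde P/dz .$$

Since $u_b\ge v_b\ge\Phi^{-61\lambda}$ for $b\notin X_{j+1}$, it suffices to find a moderate holomorphic right inverse of $\tilde P$ on $\mathbb A$.

**Step 1: solutions up to scalar factors.** For each column $a$, choose a null trajectory $p^a$ at the final weights with $\|p^a\|_{R_j}=1$ and $\|p^a_a\|_{R_\lambda}\ge v_a/\rho$. It has norm at most $\rho$ in the fixed Hilbert norm

$$\Big(\sum_{a'}\|p_{a'}\|^2_{R_\lambda}/v_{a'}^2\Big)^{1/2}.$$

By Lemma 2, the space of null trajectories rotates at speed $O(\rho)$ in this norm when a weight varies. Differentiating $\hat P_Xp=0$ with respect to the weight of $a\to b$ therefore solves $\hat P_Xq=p^a_ae_b$ with $q$ of norm $\rho^{O(1)}$. For a delay edge, use

$$zp^b_be_b=\hat P_X(p^b_be_b)+\sum_{b'\in X}A_{b'b}\,p^b_be_{b'} .$$

For an auxiliary column, a solution supported on that column suffices.

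Put $f_a=zp^a_a/(R_\lambda v_a)$. We have obtained polynomials $q^{ab}$ and $\tilde p^a$, moderate on $|z|\le R_\lambda$, such that

$$\tilde Pq^{ab}=\kappa_{ba}f_ae_b,\qquad\tilde P\tilde p^a=0,\qquad\tilde p^a_a=f_a. \tag{S1}$$

We claim that $1/f_a$ is moderate on $R\xi^{-2}\le|z|\le R\xi^2$, at all points whose distance from the zeros of $f_a$ is at least $|z|\rho^{-4}$.

Rescale so that $R_j=1$, and write $\vartheta=R_\lambda/R_j\le\theta$. The function $p^a_a$ is bounded by $\sqrt{T+2}$ on the unit disc. At some $z_*$ with $|z_*|=\vartheta$, its modulus is at least $v_a/\rho\ge\eta^3$. Divide out the Blaschke factors of its $\nu$ zeros in $|z|\le\sqrt\vartheta$. Each factor has modulus at most $3\sqrt\vartheta$ at $z_*$. Hence $\nu=O(\ln\eta/\ln\theta)$, so $\xi^\nu$ is moderate.

By Harnack's inequality, the logarithm of the modulus of the quotient varies by $O(\sqrt\vartheta\ln(1/\eta))\le1$ on $|z|\le\vartheta$. At the points in question, each Blaschke factor is at least $\xi^{-O(1)}$ times its value at $z_*$, in modulus. This proves the claim.

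**Step 2: local holomorphic inverses.** Away from the zeros of the $f_a$, Eq. (S1) gives a moderate pointwise right inverse of $\tilde P$. By subtracting multiples of $\tilde p^a$, we also get one that does not use a prescribed column $a$.

Let $\Gamma_0$ be an independent standard complex Gaussian $(N+|X|)\times|X|$ matrix. Let $\Gamma_a$ be the same matrix with row $a$ set to zero. For the index $a=0$ and for each column $a$, put

$$F_a=\det(\tilde P\Gamma_a),\qquad Q_a=\Gamma_a(\tilde P\Gamma_a)^{-1}.$$

Measure area in the coordinate $\ln z$. By the Gaussian bounds and Markov's inequality, each $Q_a$ is moderate outside a set of area $\rho^{-7}$ in the annulus of Step 1, except with negligible probability. By Lemma 7, it is then moderate at every point whose distance from the zeros of $F_a$ and from the boundary exceeds $|z|\rho^{-3}$.

We next use the weights to separate the poles, as in a Wegner estimate [16]. We claim that, except with negligible probability, each zero $\zeta\ne0$ of $F_0$ has a column $a$ such that $F_a$ has no zero within $|\zeta|/\rho$ of $\zeta$.

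The polynomial $F_0$ is affine in each weight $x_e$, and jointly homogeneous in $z$ and the weights. Its only possible repeated irreducible factor is therefore $z$, so its nonzero roots are almost surely simple. At such a root, Euler's identity gives a weight $x_e$ with

$$0<|\zeta\,\partial_zF_0|\le e^{O(\lambda)}|\partial_eF_0| .$$

Fix $\Gamma_0$ and all weights other than $x_e$, and let $a$ be the column containing $x_e$. The equation $F_0=0$ gives $x_e=\chi(\zeta)$ for a fixed rational function $\chi$. The displayed inequality says that $|\zeta\chi'(\zeta)|\le e^{O(\lambda)}$.

The polynomial $F_a$ does not depend on $x_e$. The points within relative distance $1/\rho$ of its zeros have logarithmic area $O(N/\rho^2)$. The offending values of $x_e$ thus have planar area at most $e^{O(\lambda)}/\rho^2$. Since the density of $x_e$ is at most $\rho$, summing over $e$ proves the claim.

Take an annulus $\mathbb A'$ whose radii are within a factor 2 of $R\xi^{\pm3/2}$. Cut it by a polar grid into cells of logarithmic diameter at most $1/(10\rho)$. The $f_a$ and $F_a$ have only $e^{O(\lambda)}$ zeros, so all grid lines can be kept at logarithmic distance $\rho^{-2}$ from them. On each cell, some $Q_a$ is holomorphic and is moderate on the boundary. Choose one for each cell, and call the resulting piecewise function $Q$.

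**Step 3: correcting the jumps.** Let $\zeta$ lie on a grid line, and let $p\in\ker\tilde P(\zeta)$ be moderate. We show that $\tilde Ep=\tilde Pq$ for a moderate polynomial $q$. The correction is of the Koszul type used in corona problems [17].

Put $g_a=f_a/f_a(\zeta)$ and $\phi_a=(1-g_a)/(z-\zeta)$. These are moderate polynomials, and they satisfy

$$\phi_a-\phi_{a'}=g_{a'}\phi_a-g_a\phi_{a'} .$$

Since $\tilde P(z)p=(z-\zeta)\tilde Ep$, row $b$ of $\tilde P\sum_ap_a\phi_ae_a$ equals

$$(1-g_{a(b)})(\tilde Ep)_b+\sum_a\tilde P_{ba}\,p_a\big(g_{a(b)}\phi_a-g_a\phi_{a(b)}\big).$$

Apart from $(\tilde Ep)_b$, every term is a moderate polynomial multiple of some $\kappa_{ba}f_a$; here we use $\kappa_{b,a(b)}=1$. Equation (S1) removes these terms, as required.

Finally, for $z\in\mathbb A$ set

$$q_0(z)=\frac1{2\pi i}\oint_{\partial\mathbb A'}\frac{Q(\zeta)e_b}{\zeta-z}\,d\zeta .$$

This function is holomorphic and moderate, and

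$$\tilde Pq_0=e_b-\frac1{2\pi i}\oint_{\partial\mathbb A'}\tilde EQ(\zeta)e_b\,d\zeta .$$

The integral around each cell vanishes. The last integral is therefore a sum of integrals of $\tilde Ep(\zeta)$ along the interior grid lines, where $p(\zeta)$ is the jump of $Q(\zeta)e_b$. Each jump is a difference of two solutions of $\tilde P(\zeta)q=e_b$, so it is a moderate kernel vector. The grid has moderate total length. Integrating the corrections above and adding them to $q_0$ gives a moderate holomorphic solution of $\tilde Pq=e_b$. ∎
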